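# Learning Many New Classes in Online Label Shift Without Anchors or Rank Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—In online label shift with new classes, a learner has labels for a few known classes and then sees an unlabeled stream in which class proportions change and further classes emerge. We study when the new classes can be told apart, whether they arrive one by one or together. We assume that a hypothesis class of finite Natarajan dimension contains a classifier whose error on every class is at most a known $\varepsilon\le 1/100$. No anchor, irreducibility, rank or variation condition is imposed. We attach to each class a linear program in the class proportions. Once these programs have small values for the classes seen so far, our learner classifies and recovers each class with error at most a universal constant times its value. For large batches, this gives the minimax worst-class error of that joint task, up to universal constants, for every sequence of proportions. If the proportion curves are pairwise $\gamma$-far from proportional on windows of $N$ samples, the classification error is $O(\varepsilon/\gamma+\Lambda/(N\gamma^2))$, where $\Lambda$ is a complexity term. If classes emerge successively and each reaches share $\theta$ on a long enough window, the optimal worst-case factor over $\varepsilon$ is $\Theta(\theta^{-2})$, uniformly in the number of classes. The results are statistical, and the learner is not computationally efficient.**

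***Index Terms*—Class discovery, data stream, minimax rate, new class, online label shift.**

## I. Introduction

A classifier deployed in an open environment meets two kinds of change. Familiar classes become more or less frequent, and unfamiliar classes appear. A clinic may see two new diseases in one season, and they must be distinguished from the old diseases and from each other.

Qian et al. [1] formulated this problem as *new class in online label shift* (N-OLS). Their method subtracts the known classes from the stream, treats the remainder as one new class, adds it to the known pool, and repeats. They state a dynamic regret bound of order $V_T^{1/3}T^{2/3}$, where $V_T$ is the variation of the class proportions. The analysis takes the class risks and the estimated new-class proportion to be accurate. Two questions remain.

- Can several classes that emerge *simultaneously* be separated? This is left open in [1].
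- Can *any number* of classes be absorbed without their errors accumulating?

We answer both when the classes can be classified well with supervision. The relevant condition is that no two classes rise and fall in proportion to each other. Linear independence of their proportion curves is unnecessary.

Let $\varepsilon\le1/100$ be a known bound on the worst-class error of the best hypothesis. Our results are as follows.

1. A linear program measures the ambiguity $\omega_i$ of class $i$. Once the classes seen so far have small ambiguity, one online learner classifies class $i$ and recovers its distribution with error $O(\omega_i)$, under a permanent name (Theorem 1).
2. For every sequence of proportions involving at least two classes, the large-batch minimax error of this joint task is $\Theta(\min\{1,\max_i\omega_i\})$, with universal constants (Theorem 2).
3. Under pairwise separation $\gamma$, the classification error is $O(\varepsilon/\gamma+\Lambda/(N\gamma^2))$. For a bounded number of classes this is optimal up to logarithms (Theorem 3). With $\varepsilon=0$ and persistent separation, the regret is polylogarithmic in $T$, even if $V_T$ is linear.
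4. Under successive emergence with share $\theta$, the factor multiplying $\varepsilon$ is $O(\theta^{-2})$ for any number of classes, and this is optimal (Theorem 4). The required window size grows with the complexity term $\Lambda$, which depends on the number of classes.

*Organization:* Section II reviews earlier work, Section III gives the model, and Section IV describes the learner. Section V contains the theorems and proofs. Section VI concludes.

## II. Related Work

### A. Streams With Changing Class Proportions

For a fixed label set, Wu et al. [2] introduced online label shift. Bai et al. [3] and Baby et al. [4] obtained dynamic regret of order $V_T^{1/3}T^{2/3}$, up to logarithms. These results use labeled data from every class.

### B. Classes Without Labels

Methods for emerging classes usually treat simultaneous arrivals as one class [5]. So does open set label shift [6], which builds on the theory of irreducible mixtures [7]. Guarantees in terms of a multiple of the best error appear in learning from positive and unlabeled data [8].

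Several unlabeled classes can be recovered from several mixtures. Katz-Samuels et al. [9] assume joint irreducibility and a mixing matrix of full column rank. Roberts et al. [10] assume anchor sets and full rank, and they put forward the principle of grouping points whose frequencies change together. Recent work gives minimax rates for demixing densities [11], exploits the simplex geometry of posteriors [12], or assumes marginal independence [13].

### C. Discussion With Previous Works

Our assumption is incomparable with anchors and irreducibility. It requires the overlap between classes to be small, but it allows the overlap to have any form. The classes then need not be identifiable, and we determine how accurately they can still be learned.

The noiseless case is classical. Classes with disjoint supports and non-proportional curves form the minimal sufficient partition [14], which also underlies the uniqueness of orthogonal nonnegative matrix factorization [15]. Our contribution is a sharp stability theory for this fact, with constants independent of the number of classes, and its use in a stream. We also use the ideas of minimum distance estimation [16] and of moduli of continuity [17].

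## III. Problem Formulation

There are $M\ge2$ possible classes, with fixed distributions $Q_1,\dots,Q_M$ on $\mathcal X$. The first $K\ge0$ are known. The learner is not told which other classes appear, or when.

Round $s$ has a prior $\mu_s$ on $[M]$ and marginal $D_s=\sum_j\mu_s(j)Q_j$. It supplies $n_s\ge1$ points, each drawn from a law within total variation distance $\alpha$ of $D_s$. All points are independent. The priors are arbitrary but fixed in advance, and $n$ is the total sample size. Exact label shift, as in [1], is the case $\alpha=0$, which the abstract and introduction describe.

- *Offline supervised initialization.* For $k\in[K]$, the labeled sample of class $k$ is regarded as round $-k$, with the known prior $\mu_{-k}=e_k$.
- *Online unsupervised adaptation.* Rounds $1,\dots,T$ are unlabeled and their priors are unknown. At each time $t=0,\dots,T$, the learner outputs a classifier $g_t:\mathcal X\to\mathbb N$, whose values are called *names*. It also outputs a distribution $\widehat Q_{t,a}$ for each name $a$ in use.

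**Assumption 1.** The learner knows $\alpha$, a number $\varepsilon\le1/100$, and a class $\mathcal F$ of maps $\mathcal X\to[M]$ of Natarajan dimension $d$. Some $f^\star\in\mathcal F$ satisfies $Q_j(f^\star\ne j)\le\varepsilon$ for every class $j$ that appears.

A *naming* is an injection $\pi:[M]\to\mathbb N$ that fixes each element of $[K]$. Put
$$\operatorname{dist}(Q,Q')=\sup_{h\in\mathcal F,\ l\in[M]}|Q(h=l)-Q'(h=l)|.$$
The *classification error* and the *joint loss* of class $i$ are
$$\operatorname{err}_{t,i}=Q_i(g_t\ne\pi(i)),\qquad L_{t,i}=\max\{\operatorname{err}_{t,i},\ \operatorname{dist}(\widehat Q_{t,\pi(i)},Q_i)\}.$$
We set $L_{t,i}=1$ if the name $\pi(i)$ is not in use. A small joint loss lets the learner evaluate every hypothesis on class $i$, as it could for a known class.

The risk in round $t$ is $R_t=\sum_i\mu_t(i)\operatorname{err}_{t-1,i}$. In lower bounds, the learner is told the priors and is scored under its best naming. We omit the usual measurability provisos.

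## IV. Proposed Approach

The learner considers all explanations of the data and prefers those whose own classes are unambiguous.

### A. Windows and Explanations

Fix a family $\mathcal W$ of nonempty sets of rounds, called *windows*, that contains each offline singleton $\{-k\}$. It may contain, for example, all intervals or all arithmetic progressions of online rounds. Let $\mathcal W_t$ consist of the windows with no round after $t$.

For a window $W$, let $\widehat D_W$ be its empirical distribution, and put
$$n_W=\sum_{s\in W}n_s,\qquad p_W=\sum_{s\in W}\frac{n_s}{n_W}\mu_s,\qquad D_W=\sum_jp_W(j)Q_j .$$
Given $\delta\in(0,1)$, define
$$\Lambda=3d\ln(2nM^2)+2M^2+\ln\frac{3|\mathcal W|}{\delta},\qquad \eta_W=3\sqrt{\Lambda/n_W},\qquad \xi_W=\alpha+2\eta_W+\eta_W^2 .$$
For the finite-sample upper bounds we assume enough offline data that $\varepsilon+\xi_{\{-k\}}\le1/100$ for each $k\in[K]$.

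On a subfamily $\mathcal V\subseteq\mathcal W$, the *curve* of class $j$ is the vector $p(j)=(p_W(j))_{W\in\mathcal V}$. The class is *present* on $\mathcal V$ if $p(j)\ne0$.

Let $\mathcal A$ consist of the sets
$$\{x:(f(x),f'(x),\mathbf 1[h(x)=l])\in S\},$$
where $f,f',h\in\mathcal F$, $l\in[M]$ and $S\subseteq[M]^2\times\{0,1\}$.

An *explanation* at time $t$ consists of a map $f'\in\mathcal F$, distributions $Q'_1,\dots,Q'_M$, and priors $(\mu'_s)_{s\le t}$ with $\mu'_{-k}=e_k$. It must satisfy $Q'_k(f'\ne k)\le\varepsilon$ for each of its classes present on $\mathcal W_t$. It is *consistent* if
$$|D'_W(A)-\widehat D_W(A)|\le\alpha+2\eta_W\sqrt{\widehat D_W(A)}+\eta_W^2\qquad(A\in\mathcal A,\ W\in\mathcal W_t).\tag{1}$$
The right side is at most $\xi_W$.

### B. The Ambiguity of a Class

Fix $\mathcal V$, and let $P$ be the matrix with columns $p(1),\dots,p(M)$. For any matrix $Z$, let $\|Z\|$ be the largest $\ell_1$ norm of a row. A matrix $R$ with rows indexed by $\mathcal V$ is *$\lambda$-negligible* if
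$$R=PB+E,\qquad\|B\|\le\lambda\varepsilon,\qquad\sum_a|E_{Wa}|\le\lambda\xi_W\quad(W\in\mathcal V).\tag{2}$$
The term $PB$ is what overlap between classes can produce. The term $E$ is what noise can produce. If $R$ is $\lambda$-negligible and $\|Z\|\le1$, then $RZ$ is $\lambda$-negligible.

The *ambiguity* of class $i$ is the value of the linear program
$$\omega_i(\mathcal V)=\sup\Big\{\sum_{j\ne i}x_j:\ x,y\ge0,\ \text{the matrix }\big[x_jp(i)-y_jp(j)\big]_{j\ne i}\text{ is 1-negligible}\Big\}.\tag{3}$$
It measures how much of class $i$ could pass for parts of other classes. Write $\omega_i(t)=\omega_i(\mathcal W_t)$.

Taking $y=0$ and $B_{ij}=x_j$ shows that $\omega_i\ge\varepsilon$. Adding windows cannot increase $\omega_i$, and an absent class has $\omega_i=\infty$. If $\sum_Wa_Wp_W=e_i$, then multiplying (2) by the row vector $(a_W)$ gives
$$\omega_i\le\varepsilon+\sum_W|a_W|\xi_W.\tag{4}$$
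So the ambiguity is never worse than the bound obtained by inverting $P$. In particular, $\omega_k(0)\le1/100$ for every known class.

### C. Certification and Naming

The *horizon* $b_t$ is the largest $b\in\{0,\dots,t\}$ such that every class present on $\mathcal W_b$ has $\omega_j(t)\le1/100$. It is nondecreasing in $t$. It equals $t$ when every class present on $\mathcal W_t$ meets this bound. Each explanation has its own ambiguities and horizon, computed from its own priors.

**Algorithm 1: Learning by certified explanations.** At each time $t=0,\dots,T$:

1. Choose a consistent explanation $(f^t,Q^t,\mu^t)$ whose horizon is largest. If none exists, choose arbitrarily.
2. Give label $k\le K$ the name $k$.
3. For $t\ge1$, give label $k>K$ the previous name of label $l>K$ if
$$Q^t_k(f^{t-1}=l)>\tfrac12\quad\text{and}\quad Q^{t-1}_l(f^t=k)>\tfrac12 .$$
Give every remaining label a fresh name greater than $K$.
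4. Output $f^t$ and the distributions $Q^t_k$ under these names.

The relation in step 3 is a partial matching, so distinct labels receive distinct names.

### D. Efficiency Consideration

Certifying a given explanation takes at most $M$ linear programs. Finding one requires a search over $\mathcal F$ and over the priors, for which we claim no efficient implementation.

## V. Theoretical Results

### A. Theoretical Analysis

Assumption 1 is in force throughout. The symbols $C$ and $c_0$ denote positive universal constants.

**Theorem 1 (Guarantee for Every Stream).** *With probability at least $1-\delta$, there is a single naming $\pi$ such that Algorithm 1 satisfies*
$$\operatorname{err}_{t,i}\le11\,\omega_i(b_t),\qquad L_{t,i}\le23\,\omega_i(b_t)$$
*for every time $t$ and every class $i$ with $\omega_i(b_t)\le1/100$.*

*Proof sketch.* Intersect the true partition with the learner's. If a learned class contained substantial parts of two true classes, their curves would be nearly proportional, and (3) limits this. The same argument with the roles exchanged prevents a true class from being split. All comparisons are made by one matrix of norm at most one, so no factor $M$ appears.

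**Theorem 2 (Optimality for Every Sequence of Priors).** *Fix $K$, $T$, $\varepsilon$, $\alpha$ and any priors in which at least two classes appear. Let $\omega^\star$ be the largest value of (3) over those classes, computed with single rounds as windows and with $\xi_W=\alpha$. Let $|\mathcal X|=3M$, let $\mathcal F$ contain all maps, and give every round $m$ points. Let $\mathfrak L_m$ be the minimax expected value of $\max_iL_{T,i}$, where $i$ ranges over the classes that appear. Then*
$$\mathfrak L_m\ge\tfrac1{12}\min\{1,\omega^\star\}\ \text{ for all }m,\qquad\limsup_{m\to\infty}\mathfrak L_m\le100\min\{1,\omega^\star\}.$$
*The upper bound holds for any $\mathcal X$ and any $\mathcal F$ of finite Natarajan dimension, without knowledge of the priors.*

Call class $i$ *$(\gamma,N)$-separated at time $\tau$* if some probability vector $w$ on $\{W\in\mathcal W_\tau:n_W\ge N\}$ satisfies
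$$\sum_Ww_W\,|p_W(i)-a\,p_W(j)|\ge\gamma\qquad\text{for all }j\ne i,\ a\ge0.\tag{5}$$
The vector $w$ may depend on $i$. The learner does not know $w$, $\gamma$, $N$ or $\tau$.

**Theorem 3 (Simultaneous New Classes).**

*(a) Suppose every class present on $\mathcal W_\tau$ is $(\gamma,N)$-separated at time $\tau$. On the event and under the naming of Theorem 1, each of these classes satisfies, for all $t\ge\tau$,*
$$\operatorname{err}_{t,i}\le C\Big(\frac{\varepsilon+\alpha}{\gamma}+\frac{\Lambda}{N\gamma^2}\Big).$$

*(b) Let $0<\gamma\le1/8$ and $d,N\ge1$. There are a class $\mathcal F$ of dimension $d$ and a two-round stream with $\alpha=0$, $K=0$ and three $(\gamma,N)$-separated classes with the following property. Every learner has, on some instance,*
$$\mathbb E\max_i\operatorname{err}_{2,i}\ge c_0\min\Big\{1,\ \frac\varepsilon\gamma+\frac d{N\gamma^2}\Big\}.$$

*Remark 1.* For nonzero $u,v\in\mathbb R^2$ and any $a$,
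$$\|u-av\|_1\ge|\det(u,v)|/\|v\|_\infty.\tag{6}$$
Hence two large windows separate any number of classes whose proportions change by pairwise different ratios. The value of $\gamma$ depends on the shares and on the gaps between the ratios. The matrix $P$ then has rank two, which [9], [10] exclude for three or more classes.

**Corollary 1 (Cumulative Risk).** *Fix $\gamma>0$. Let $N_t$ be such that all classes appearing by round $t$ are $(\gamma,N_t)$-separated at time $t-1$, with $N_t=0$ if there is no such value. With probability at least $1-\delta$,*
$$\sum_{t=1}^TR_t\le\frac{C(\varepsilon+\alpha)T}{\gamma}+\sum_{t=1}^T\min\Big\{1,\frac{C\Lambda}{N_t\gamma^2}\Big\}.$$

This follows by summing Theorem 3(a).

*Remark 2.* Suppose classes emerge at $m$ times, counting round 1. Suppose also that $N_t\ge\kappa s$ once $s\ge s_0\ge1$ rounds have passed since the latest emergence. The last sum is then $O(ms_0+m\Lambda\ln(eT)/(\kappa\gamma^2))$. For $\varepsilon=\alpha=0$ this bounds the dynamic regret in 0–1 loss, with no dependence on $V_T$. It is polylogarithmic in $T$ when $n$ and $|\mathcal W|$ are polynomial in $T$. For $\varepsilon>0$ the linear term is unavoidable, as shown in Section V-D.

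**Theorem 4 (Successive New Classes).**

*(a) Suppose each known class has at least $N$ offline points and the new classes first appear in the order $K+1,K+2,\dots$. Suppose each new class $i$ has $p_{W_i}(i)\ge\theta$ on a window $W_i\in\mathcal W$ of at least $N$ points that ends before class $i+1$ appears. On the event and under the naming of Theorem 1, from the end of $W_i$ onward,*
$$\operatorname{err}_{t,i}\le C\Big(\frac{\varepsilon+\alpha}{\theta^2}+\frac{\Lambda}{N\theta^4}\Big).$$

*(b) Let $0<\theta\le1/4$ and $M\ge3+\log_3N$. There is such a stream, with $K=1$, $\alpha=0$ and $d=1$, for which every learner has $\mathbb E\max_i\operatorname{err}_{T,i}\ge\frac1{16}\min\{1,\varepsilon/\theta^2\}$ on some instance.*

In (b), $N$ is arbitrary and $M$ may be logarithmic in $N$. The sampling term in (a) can therefore tend to zero while the lower bound remains.

### B. Proof of Theorem 1

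*Consistency of the truth.* We use a standard symmetrization argument, written for points that are not identically distributed.

**Lemma 1.** *Let $\widetilde D_W=\mathbb E\widehat D_W$. With probability at least $1-\delta$,*
$$\Big|\sqrt{\widehat D_W(A)}-\sqrt{\widetilde D_W(A)}\Big|\le\eta_W\qquad(A\in\mathcal A,\ W\in\mathcal W).$$
*On this event, $(f^\star,Q,\mu)$ is a consistent explanation at every time.*

*Proof.* By Natarajan's lemma [18, Lemma 29.4], $\mathcal F$ induces at most $(mM^2)^d$ labelings of $m$ points. So $\mathcal A$ has at most $G=M\,2^{2M^2}(2nM^2)^{3d}$ traces on $2n$ points, and $Ge^{-\Lambda}\le\delta/(3|\mathcal W|)$.

Fix $W$. Let $Y_A$ count its points in $A$, let $Y'_A$ be the count in an independent copy, and let $\nu_A=\mathbb EY_A$. Since $\operatorname{Var}Y'_A\le\nu_A$, we have $\mathbb E(\sqrt{Y'_A}-\sqrt{\nu_A})^2\le1$. Thus $|\sqrt{Y'_A}-\sqrt{\nu_A}|\le2$ with probability at least $3/4$ for each $A$. It follows that
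$$\Pr\big[\exists A:|\sqrt{Y_A}-\sqrt{\nu_A}|>u+2\big]\le\tfrac43\Pr\big[\exists A:|Y_A-Y'_A|>u\sqrt{Y_A+Y'_A}\big].$$
Swap each point with its copy at random. Hoeffding's inequality bounds the right side by $\frac83Ge^{-u^2/2}$. Take $u=\sqrt{2\Lambda}$, note that $u+2\le3\sqrt\Lambda$, and sum over $W$.

Finally, $|\widetilde D_W(A)-D_W(A)|\le\alpha$, which gives (1). ∎

*Comparison of two explanations.* Let $(f,Q,\mu)$ and $(f',Q',\mu')$ both satisfy (1) on a family $\mathcal V\subseteq\mathcal W_t$. Put
$$A_{jk}=\{f=j,\ f'=k\},\qquad U_{jk}=Q_j(A_{jk}).$$
Let $c_{kj}=Q'_k(f=j\mid f'=k)$ if $k$ is present on $\mathcal V$ in the second explanation, and $c_{kj}=0$ otherwise. Negligibility and $\omega_i=\omega_i(\mathcal V)$ refer to the first explanation.

**Lemma 2.** *For every class $i$ present on $\mathcal V$ in the first explanation:*

*(a) $\zeta_i:=\sum_kU_{ik}(1-c_{ki})\le5\omega_i$.*

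*(b) If $U_{ik}>0$ and $c_{ki}>0$, then every set $H=\{h=l\}$ with $h\in\mathcal F$ satisfies*
$$U_{ik}\,\big|Q_i(H\mid A_{ik})-Q'_k(H\mid A_{ik})\big|\le5\omega_i .$$

*Proof.* Fix $H$ and split each $A_{jk}$ into $A_{jk1}=A_{jk}\cap H$ and $A_{jk0}=A_{jk}\setminus H$. For $a=(j,k,\beta)$, let
$$r_a=Q_j(A_a)\,p(j)-Q'_k(A_a)\,p'(k).$$
We first show that the matrix $R$ with these columns is 5-negligible. Write
$$R=E_0-PB+P'B',\qquad (E_0)_{Wa}=D_W(A_a)-D'_W(A_a).\tag{7}$$
Here $B_{la}=Q_l(A_a)$ if $l$ is present and $l\ne j$, and $B_{la}=0$ otherwise. The matrix $B'$ is defined likewise from $Q'$ and $k$. Thus $\|B\|,\|B'\|\le\varepsilon$.

Every union of cells lies in $\mathcal A$. Treating positive and negative entries separately shows that row $W$ of $E_0$ has $\ell_1$ norm at most $4\xi_W$.

It remains to express $P'B'$ through $P$. Let row $l$ of $\Gamma$ be $(Q'_l(f'=k))_k$ if $l$ is present in the second explanation, and $e_l$ otherwise. Then $\|\Gamma-I\|\le2\varepsilon$, so $\|\Gamma^{-1}\|\le2$. Let $\Phi_{lk}=Q_l(f'=k)$, so that $\|\Phi\|=1$.

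Comparing the two explanations on the sets $\{f'=k\}$ gives $P'\Gamma=P\Phi-E_1$, where row $W$ of $E_1$ has norm at most $4\xi_W$. Therefore
$$R=P(\Phi\Gamma^{-1}B'-B)+(E_0-E_1\Gamma^{-1}B').$$
The first bracket has norm at most $3\varepsilon$. Row $W$ of the second has norm at most $(4+8\varepsilon)\xi_W$. So $R$ is 5-negligible.

(a) Put $r_{jk}=r_{jk0}+r_{jk1}$ and $v_k=Q'_k(f'=k)\,p'(k)$. Then
$$r_{jk}=U_{jk}\,p(j)-c_{kj}v_k .$$
For absent $k$, reset $c_{kj_0}=1$ for one fixed $j_0\ne i$. This changes neither $\zeta_i$ nor the last identity, because $v_k=0$. Now $\sum_jc_{kj}=1$ for all $k$.

For $j\ne i$, the vectors $v_k$ cancel in
$$\sum_k(c_{kj}r_{ik}-c_{ki}r_{jk})=x_jp(i)-y_jp(j),\tag{8}$$
where $x_j=\sum_kc_{kj}U_{ik}\ge0$ and $y_j=\sum_kc_{ki}U_{jk}\ge0$.

Across all the equations (8), the column $r_{ik}$ has total absolute coefficient $1-c_{ki}$. A column $r_{jk}$ with $j\ne i$ has total absolute coefficient $c_{ki}$. So the left sides form a matrix $RZ$ with $\|Z\|\le1$, which is 5-negligible. By (3), $\zeta_i=\sum_{j\ne i}x_j\le5\omega_i$.

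(b) Write $q=Q_i(H\mid A_{ik})$ and $q'=Q'_k(H\mid A_{ik})$. Then
$$(1-q')r_{ik1}-q'r_{ik0}=U_{ik}(q-q')\,p(i).$$
This column and its negative are each 5-negligible. Apply (3) with $y=0$ and one nonzero $x_j$. ∎

*Matching.* Work on the event of Lemma 1. Take the truth as the first explanation, and the learner's choice at time $t$ as the second.

**Lemma 3.** *Let $b\le b_t$, $\mathcal V=\mathcal W_b$ and $\omega=\omega_i(b)\le1/100$. Exactly one label $k=k(i)$ has $c_{ki}>1/2$. It satisfies*
$$U_{ik}\ge1-\varepsilon-2\zeta_i\ge1-11\omega,\qquad\operatorname{dist}(Q'_k,Q_i)\le23\omega .$$

*Proof.* Let $S=\{k:c_{ki}>1/2\}$. By Lemma 2(a), $\sum_{k\notin S}U_{ik}\le2\zeta_i\le10\omega$. Also $\sum_kU_{ik}\ge1-\varepsilon$. Hence $S$ is nonempty.

Let $k\in S$. The learner's horizon is at least $b_t$, because the truth is consistent. Since $k$ is present on $\mathcal W_b$, it has $\omega'_k(t)\le1/100$. Apply Lemma 2(a) on $\mathcal W_t$ with the explanations exchanged, and keep only the term of class $i$:
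$$Q'_k(A_{ik})\,\big(1-Q_i(f'=k\mid f=i)\big)\le\tfrac1{20}.$$
The first factor exceeds $(1-\varepsilon)/2$, so $Q_i(f'=k\mid f=i)>1/2$. At most one $k$ has this property. Thus $S=\{k\}$, and the bound on $U_{ik}$ follows because $\varepsilon\le\omega$.

For $H=\{h=l\}$ and $q'=Q'_k(H\mid A_{ik})$, Lemma 2(b) gives
$$|Q_i(H)-q'|\le5\omega+(1-U_{ik})\le16\omega .$$
Moreover $1-c_{ki}\le\zeta_i/U_{ik}\le6\omega$, so
$$|Q'_k(H)-q'|\le1-Q'_k(A_{ik})\le\varepsilon+1-c_{ki}\le7\omega .$$
Adding these bounds completes the proof. ∎

The label $k(i)$ is the unique one with $Q_i(f^t=k)>1/2$, so it does not depend on $b$. Different classes receive different labels, because $\sum_ic_{ki}\le1$.

*Naming.* For a known class $k$, consistency on the window $\{-k\}$ gives
$$Q'_k(A_{kk})\ge1-2\varepsilon-2\xi_{\{-k\}}>\tfrac12 .$$
So a known class is matched to its own label, and a new class is matched to a label greater than $K$.

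Once $\omega_i(b_t)\le1/100$ holds, it holds at all later times. Suppose it holds at time $t-1$ for a new class $i$, and let $l$ and $k$ be its labels at times $t-1$ and $t$. Lemma 3 gives
$$Q^{t-1}_l(f^t=k)\ge Q_i(f^t=k)-0.23\ge0.66,$$
and likewise $Q^t_k(f^{t-1}=l)\ge0.66$. Step 3 therefore preserves the name of class $i$. Call this name $\pi(i)$.

These names are distinct, since they belong to distinct labels at time $T$. Give unused names to the classes that are never matched. Lemma 3 with $b=b_t$ now proves the theorem. ∎

### C. Proof of Theorem 2

*Upper bound.* The claim is trivial if $\omega^\star\ge1/100$. Otherwise, run Algorithm 1 with single rounds as windows and $\delta=1/m$. Then $\xi_W\to\alpha$.

A finite linear program value is continuous in the right-hand side on its feasible domain, so $\max_i\omega_i(T)\to\omega^\star$. Taking $y=0$ in (3) shows that $\omega^\star\ge\varepsilon+\alpha$, so the offline size condition eventually holds. For large $m$ we have $b_T=T$, and Theorem 1 gives $\limsup\mathfrak L_m\le23\omega^\star$.

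*Lower bound.* Put $s=\min\{\omega^\star,1/4\}$. Choose an appearing class $i$ and a feasible point $(x,y,B,E)$ of (3) with $\sum_jx_j\ge s$. Set $y_j=0$ for absent classes. Scale the point down so that
$$\max\Big\{\sum_jx_j,\ \max_jy_j\Big\}=s .$$
Using the positive and negative parts of $B$, define
$$u_{lj}=x_j\mathbf 1[l=i]+B_{lj}^-,\qquad v_{lj}=y_j\mathbf 1[l=j]+B_{lj}^+ .$$

Take points $o_1,\dots,o_M$, and points $z_j^0,z_j^1$ for $j\ne i$. In instance $\sigma\in\{0,1\}$, let $Q^\sigma_l$ put mass $u_{lj}$ on $z_j^\sigma$, mass $v_{lj}$ on $z_j^{1-\sigma}$, and the rest on $o_l$. The mass on $o_l$ does not depend on $\sigma$ and is at least $1-s-\varepsilon>1/2$.

The classifier $o_l\mapsto l$, $z_j^\sigma\mapsto i$, $z_j^{1-\sigma}\mapsto j$ has error at most $\sum_j|B_{lj}|\le\varepsilon$ on class $l$. So both instances satisfy Assumption 1.

Feasibility gives $\sum_lp_W(l)(u_{lj}-v_{lj})=E_{Wj}$. In each round, the two marginals are therefore at total variation distance $\sum_j|E_{Wj}|\le\alpha$. Thus one data law is admissible for both instances.

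On the other hand,
$$\operatorname{dist}(Q_i^0,Q_i^1)\ge\sum_jx_j-\varepsilon,\qquad\operatorname{dist}(Q_j^0,Q_j^1)\ge y_j-\varepsilon .$$
So some appearing class $l$ moves by at least $s-\varepsilon$. If an output has loss below $1/2$ in both instances, then $\pi(l)=g_T(o_l)$ in both. By the triangle inequality, its two losses then sum to at least $s-\varepsilon$. The same bound is immediate if either loss is at least $1/2$. Hence $\mathfrak L_m\ge(s-\varepsilon)/2$.

Finally, place every class on its own point $o_l$, except that two appearing classes each move mass $\varepsilon$ to a common point. Every classifier errs there on one of them, so $\mathfrak L_m\ge\varepsilon$. The two bounds give $\mathfrak L_m\ge s/3\ge\min\{1,\omega^\star\}/12$. ∎

### D. Proof of Theorem 3

*Upper bound.* Put $\eta=3\sqrt{\Lambda/N}$ and $\xi=\alpha+2\eta+\eta^2$. Let $J$ be the set of classes present on $\mathcal W_\tau$. The rows of $P$ are probability vectors. So for $i\in J$, every feasible point of (3) satisfies
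$$\gamma\sum_jx_j\le\sum_Ww_W\sum_j|x_jp_W(i)-y_jp_W(j)|\le\varepsilon+\xi .$$
Thus $\omega_i(\tau)\le(\varepsilon+\xi)/\gamma$.

Since $\gamma\le1$, the claim is trivial for large $C$ unless $\varepsilon+\xi\le\gamma/100$. Assume this. Then $b_t\ge\tau$, and Lemma 3 applies with $b=\tau$ to every $i\in J$.

Let $\zeta=\max_{i\in J}\zeta_i$. Call the cells $A_{j,k(j)}$ with $j\in J$ *matched*, and let $O$ be the union of the other cells. For $j\in J$ and $W\in\mathcal W_\tau$, Lemma 3 gives
$$\operatorname{err}_{t,j}\le\varepsilon+2\zeta,\qquad D_W(O)\le\varepsilon+2\zeta,\qquad1-c_{k(j),j}\le2\zeta .$$

Choose $i$ with $\zeta_i=\zeta$. In the equations (8), a matched cell has total absolute coefficient at most $2\zeta$. Every other cell has total absolute coefficient at most one. Fix a window with $n_W\ge N$ and bound the terms of (7) as follows.

- The terms $PB$ and $P'B'$ contribute at most $2\varepsilon$.
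- The matched cells of $E_0$ contribute at most $8\zeta\xi$.
- By (1), the other cells of $E_0$ contribute at most $4\big(\alpha+2\eta\,\widehat D_W(O)^{1/2}+\eta^2\big)$.

Lemma 1 gives $\widehat D_W(O)^{1/2}\le(\varepsilon+\alpha+2\zeta)^{1/2}+\eta$. Averaging over $w$ and using (5), we obtain
$$\gamma\zeta\le2\varepsilon+4\alpha+8\zeta\xi+8\eta\sqrt{\varepsilon+\alpha+2\zeta}+12\eta^2 .$$
Now use $8\xi\le0.08\gamma$ and $8\eta\sqrt u\le\gamma u/4+64\eta^2/\gamma$. This yields
$$0.42\,\gamma\zeta\le4.25(\varepsilon+\alpha)+76\eta^2/\gamma,$$
which proves (a).

*Lower bound.* Use two rounds of $N$ points, each a window, with priors
$$\mu_1=(\tfrac12,\tfrac12,0),\qquad\mu_2=(\tfrac14+\gamma,\tfrac14-\gamma,\tfrac12).$$
All entries are at most $1/2$, and all $2\times2$ minors have absolute value at least $\gamma$. So (6) gives (5) with uniform $w$. Note also that $p(1)=p(2)+4\gamma\,p(3)$.

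Take points $o_1,o_2,o_3$ and pairs $z_a^0,z_a^1$ for $a\in[d]$. Fix $x\le1/2$, and let $\sigma$ be uniform on $\{0,1\}^d$. Class 1 puts mass $x/d$ on each $z_a^{\sigma_a}$, and class 2 puts mass $x/d$ on each $z_a^{1-\sigma_a}$. All remaining mass of class $l$ is on $o_l$. Let $\mathcal F$ consist of the $2^d$ corresponding classifiers.

Given an output $g$, set $\widehat\sigma_a=0$ if $g(z_a^0)=g(o_1)$, and $\widehat\sigma_a=1$ otherwise. If $g$ mislabels $o_1$ or $o_2$, some error is at least $1/2$. If it does not, it mislabels $z_a^0$ whenever $\widehat\sigma_a\ne\sigma_a$. In both cases,
$$\operatorname{err}_1+\operatorname{err}_2\ge\frac xd\,\#\{a:\widehat\sigma_a\ne\sigma_a\}.\tag{9}$$

First take $x=\min\{1/2,\ d/(64N\gamma^2)\}$. Flipping one coordinate of $\sigma$ affects only round 2, with Kullback–Leibler divergence
$$N\,\frac{2\gamma x}{d}\ln\frac{1/4+\gamma}{1/4-\gamma}\le\frac{32N\gamma^2x}{d}\le\frac12 .$$
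By Pinsker's inequality, each coordinate is wrong with probability at least $1/4$. By (9), the expected worst-class error is at least $x/8$.

Next take $x=\min\{1/2,\ \varepsilon/(4\gamma)\}$, and move mass $4\gamma x/d$ of class 3 to each $z_a^{1-\sigma_a}$. The supervised error is $4\gamma x\le\varepsilon$. Since $p(1)=p(2)+4\gamma p(3)$, the data law no longer depends on $\sigma$. By (9), the expected worst-class error is at least $x/4$. The larger of the two bounds proves (b). ∎

Repeating the two rounds of the last construction leaves the data independent of $\sigma$. Classes 1 and 2 always have share at least $1/8$, so (9) gives $\mathbb E\sum_tR_t\ge xT/16$. This justifies the last sentence of Remark 2.

### E. Proof of Theorem 4

*Upper bound.* For known classes put $W_k=\{-k\}$. Then $p_{W_j}(j)\ge\theta$, and $p_{W_j}(l)=0$ for $l>j$.

For class $i$, put weight $1/2$ on $W_i$ and additional weight $p_{W_i}(j)/2$ on each $W_j$ with $j\le i$. If $j>i$, the left side of (5) is at least $\theta/2$. If $j<i$, put $u=a\,p_{W_i}(j)$. The windows $W_i$ and $W_j$ then contribute at least
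$$\tfrac12|p_{W_i}(i)-u|+\tfrac12\theta u\ge\tfrac12\theta\,p_{W_i}(i)\ge\tfrac12\theta^2 .$$
When $W_i$ ends, only classes $1,\dots,i$ have appeared, and all are $(\theta^2/2,N)$-separated. Theorem 3(a) applies.

*Lower bound.* Give class 1 an offline sample of size $N$. For $j=2,\dots,M$, use one round of $N$ points with prior $(1-\theta)e_{j-1}+\theta e_j$. Put
$$q=\frac{\theta}{1-\theta}\le\frac13,\qquad \ell=\lfloor1/q\rfloor\ge3,\qquad x=\min\{1/2,\ \varepsilon/q^2\}.$$

Take points $o_1,\dots,o_M$ and $z_0,\dots,z_\ell$, and let $\sigma$ be uniform on $\{0,\dots,\ell\}$. Define the classes as follows.

- If $M-j$ is even, class $j$ puts mass $q^{M-j}x$ on $z_\sigma$.
- If $M-j$ is odd, class $j$ puts mass $q^{M-j}x$ on each $z_a$ with $a\ne\sigma$.
- The remaining mass, which is at least $1/2$, goes on $o_j$.

Let $f_\sigma$ label $o_j$ as $j$, label $z_\sigma$ as $M$, and label the other $z_a$ as $M-1$. Its error on every class is at most $q^2x\le\varepsilon$. The class $\{f_\sigma\}$ has Natarajan dimension one.

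Since $(1-\theta)q=\theta$, all the $z_a$ have equal mass in each online round. So the online data are independent of $\sigma$. The offline sample meets $\{z_0,\dots,z_\ell\}$ with probability at most $Nq^{M-2}x\le1/2$, and this probability does not depend on $\sigma$. Condition on the event that it does not. The output $g$ is then independent of $\sigma$.

A naming with $\pi(j)\ne g(o_j)$ for some $j$ incurs error at least $1/2\ge x$. So it suffices to consider $\pi(j)=g(o_j)$ for all $j$. There are two cases.

- If fewer than half of the $z_a$ receive the name $\pi(M)$, class $M$ has error $x$ with probability at least $1/2$.
- Otherwise, class $M-1$ has error at least $(\ell-1)qx/2\ge x/4$, because $q>1/(\ell+1)$.

The unconditional expected worst-class error is therefore at least $x/8\ge\frac1{16}\min\{1,\varepsilon/\theta^2\}$. ∎

## VI. Conclusion

When a known hypothesis class can classify every class with small error, label shift supplies enough information to separate new classes. It suffices that their proportion curves are pairwise far from proportional on long enough windows. In the large-batch limit, the linear program (3) determines the attainable joint accuracy for every sequence of priors. Under successive emergence, the factor lost against supervised learning stays bounded as classes accumulate.

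The learner needs bounds on $\varepsilon$ and $\alpha$, and its sampling term contains $M^2$. A class that remains ambiguous stops the horizon, so Theorem 1 does not cover classes that appear after it. Removing these restrictions where possible, and finding an efficient learner with the same guarantees, are open problems.
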